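# The Price of ℓ₁ Confidence Polytopes in Infinite-Horizon Reinforcement Learning with Multinomial Logistic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimistic learning of infinite-horizon Markov decision processes (MDPs) whose transitions follow a $d$-dimensional multinomial logistic (MNL) model. Park, Kwon and Lee (2024) proposed UCMNLK, which plans over $\ell_1$ confidence polytopes. They proved $\tilde{\mathcal O}(dD\sqrt T)$ regret for diameter $D$ and $\tilde{\mathcal O}(d(1-\gamma)^{-2}\sqrt T)$ regret for discount factor $\gamma$. Their lower bounds are smaller by $\sqrt D$ and $(1-\gamma)^{-1/2}$. We prove lower bounds of $\Omega(dD\sqrt T)$ and $\Omega(d(1-\gamma)^{-2}\sqrt T)$ for every algorithm that runs discounted extended value iteration over valid $\ell_1$ polytopes, whatever their centers, radii and update times. Four reachable states per state-action pair suffice, and the bounds fail with three. We also determine the worst-case regret of UCMNLK up to logarithmic factors. For average reward it is
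$$\min\left\{T,\ d\sqrt{DT}\,\min\{\sqrt D,\kappa^{-1/4}\}+\kappa^{-1/2}d^2D\right\},$$
where $\sqrt\kappa$ is the smallest transition probability that the model allows. An analogous formula holds for discounted reward.

## 1 Introduction

The MNL transition model of Hwang and Oh (2023) describes the next state by a softmax of linear scores. Its parameter can be estimated by convex methods, but the expected next-state value is not concave in the parameter. Optimistic planning over a confidence ellipsoid is therefore a non-convex problem.

Park, Kwon and Lee (2024) avoid this problem by surrounding each estimated transition distribution with an $\ell_1$ ball, so that each optimistic backup is a linear program. Their algorithm, UCMNLK, has regret $\tilde{\mathcal O}(dD\sqrt T+\kappa^{-1}d^2D)$ on communicating MDPs, and they give a lower bound of $\Omega(d\sqrt{DT})$. The radii already adapt to the variance of the features. It is thus unclear whether the gap of $\sqrt D$ comes from the analysis, from the particular centers and radii, or from the use of $\ell_1$ balls.

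**Our Contributions.** We show that the gap comes from the $\ell_1$ balls, and we compute its size. Table 1 summarizes the outcome.

**Table 1.** Regret of UCMNLK, omitting logarithmic factors and the trivial caps $T$ and $HT$. In the second row $H=(1-\gamma)^{-1}$.

| Setting | Previous upper bound | Previous lower bound | Upper and lower bound (Corollary 7) |
|---|---|---|---|
| Average-reward | $dD\sqrt T+\kappa^{-1}d^2D$ | $d\sqrt{DT}$ | $d\sqrt{DT}\min\{\sqrt D,\kappa^{-1/4}\}+\kappa^{-1/2}d^2D$ |
| Discounted-reward | $dH^2\sqrt T+\kappa^{-1}d^2H^2$ | $dH^{3/2}\sqrt T$ | $dH^{3/2}\sqrt T\min\{\sqrt H,\kappa^{-1/4}\}+\kappa^{-1/2}d^2H^2$ |

- We prove that the leading terms in the last column are lower bounds for **every** method that plans optimistically over valid $\ell_1$ balls (Theorem 5). The balls may depend arbitrarily on the rewards, the features and the history.
- We show that four reachable states is the exact threshold for this result. With three, suitably displaced balls achieve the leading term $d\sqrt{DT}$ (Theorem 4).
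- We prove matching upper bounds for UCMNLK (Theorem 3). With two reachable states, as in the hard instances of Park et al., its leading term is $d\sqrt{DT}$.
- We prove that the second terms are also unavoidable for UCMNLK. For small $\kappa$, neither term can be reduced by rescaling its confidence radius, even at the expense of validity (Theorem 6).

In our hard MDP, one known action is optimal for every parameter. The other actions lead mostly to two states of equal value, and rarely to a very good or a very bad state. The split between the equal states is hard to estimate, so a valid ball must be large. The planner spends this radius on moving probability from the bad state to the good one. The main difficulty is to exclude methods that cancel this effect by displacing the center.

For the upper bounds, we compare the range of the value function over the reachable states with its variance. We then apply the total-variance argument of Lattimore and Hutter (2012) and Azar et al. (2017).

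## 2 Preliminaries

**Notations.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and $\mathrm{sp}(f)=\max f-\min f$. The set of distributions on $X$ is $\mathcal D(X)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde{\mathcal O}$ hides polynomials in $\log T$, $\log\mathcal U$, $L_\theta$ and $L_\varphi$, which are defined below.

### 2.1 Average-Reward and Discounted-Reward MDPs

States and actions are finite, and the reward $r(s,a)\in[0,1]$ is known. Let $r_t=r(s_t,a_t)$. Algorithms run indefinitely and are evaluated at a known horizon $T$.

In the average-reward setting, the MDP has diameter at most $D$. That is, any state can be reached from any other in at most $D$ expected steps. The regret is $TJ^*-\sum_{t\le T}r_t$, where $J^*$ is the optimal average reward.

In the discounted-reward setting, the regret is $\sum_{t\le T}(V^*(s_t)-V_t^\pi(s_t))$. Here $V^*$ is the optimal discounted value function, and $V_t^\pi(s_t)$ is the conditional expectation of $\sum_{j\ge0}\gamma^jr_{t+j}$ under the algorithm.

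To treat both settings together, we put
$$
(H,\ \mathcal R(T))=\begin{cases}\big(D,\ \mathbb E[\text{regret}]\big)&\text{for average reward},\\ \big((1-\gamma)^{-1},\ (1-\gamma)\,\mathbb E[\text{regret}]\big)&\text{for discounted reward}.\end{cases}
$$
In both cases $\mathcal R(T)\le T$.

### 2.2 Multinomial Logistic Model

Each pair $(s,a)$ has a known set $\mathcal S_{s,a}$ of reachable states, and $\mathcal U=\max_{s,a}|\mathcal S_{s,a}|$. Given known features $\varphi(s,a,s')\in\mathbb R^d$, let
$$
p(s'\mid s,a,\theta)=\frac{\exp(\varphi(s,a,s')^\top\theta)}{\sum_{s''\in\mathcal S_{s,a}}\exp(\varphi(s,a,s'')^\top\theta)},\qquad s'\in\mathcal S_{s,a}.
$$
The true transition function $p^*$ corresponds to an unknown $\theta^*$.

**Assumption 1.** For known $L_\varphi,L_\theta\ge1$, all features have norm at most $L_\varphi$, and $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le L_\theta\}$.

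**Assumption 2.** We have $p(s'\mid s,a,\theta)\ge\nu>0$ for all $(s,a)$, $s'\in\mathcal S_{s,a}$ and $\theta\in\Theta$.

**Assumption 3.** Each pair has a reachable state whose feature is zero.

These are the assumptions of Park et al. They state the second, for visited pairs, as a lower bound $\kappa$ on products of two transition probabilities. Thus $\kappa=\nu^2$.

## 3 Algorithms and Regret Bounds

### 3.1 Confidence Polytopes and UCMNLK

Let $\mathcal P$ be a product of nonempty compact sets $\mathcal P_{s,a}\subseteq\mathcal D(\mathcal S_{s,a})$. Discounted extended value iteration, written $\mathrm{DEVI}(\gamma,\mathcal P,N)$, starts from $Q^{(0)}\equiv(1-\gamma)^{-1}$ and computes
$$
V^{(n-1)}(s)=\max_aQ^{(n-1)}(s,a),\qquad Q^{(n)}(s,a)=r(s,a)+\gamma\max_{p\in\mathcal P_{s,a}}p^\top V^{(n-1)}.
$$
It returns $Q^{(N)}$.

**Definition 1.** An *$\ell_1$ method* has parameters $\gamma\in[0,1)$ and $N\ge1$, which may depend on $(d,H,\nu,T)$. In the discounted setting, $\gamma$ is the given discount factor. At each time $t$ it chooses, for every pair, a ball
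$$
\mathcal P_{t,s,a}=\{p\in\mathcal D(\mathcal S_{s,a}):\|p-q_{t,s,a}\|_1\le\rho_{t,s,a}\},\qquad q_{t,s,a}\in\mathcal D(\mathcal S_{s,a}).
$$
The centers and radii are arbitrary, possibly randomized, functions of the history and of everything known about the MDP. The method then plays an action that is greedy for $\mathrm{DEVI}(\gamma,\mathcal P_t,N)$. It is *valid* if, for every $\theta^*\in\Theta$, with probability at least $7/8$ we have $p^*\in\mathcal P_t$ for all $t\le T$.

UCMNLK is an $\ell_1$ method. It maintains an online Newton-type estimate $\hat\theta_t\in\Theta$ with step size $\eta$, starting from $\hat\theta_1=0$. It also maintains
$$
\Sigma_1=\lambda I,\qquad\Sigma_{t+1}=\Sigma_t+\mathrm{Cov}_{s'\sim p(\cdot\mid s_t,a_t,\hat\theta_{t+1})}\big[\varphi(s_t,a_t,s')\big].
$$
Fix a pair and suppress it from the notation. Let $\hat p=p(\cdot\mid s,a,\hat\theta_t)$ and $\bar\varphi(s')=\varphi(s')-\sum_{s''}\hat p(s'')\varphi(s'')$. The ball has center $\hat p$ and radius $B_1+B_2$, where
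$$
B_1=\beta_t\sum_{s'}\hat p(s')\|\bar\varphi(s')\|_{\Sigma_t^{-1}},\qquad B_2=3\beta_t^2\max_{s'}\|\varphi(s')\|^2_{\Sigma_t^{-1}}.
$$
The balls are computed at the first step $t_k$ of each episode $k$. The episode continues while $\det\Sigma_t\le2\det\Sigma_{t_k}$. We need only one further property of the estimator.

**Lemma 2** (Park et al., 2024, Section 3.1). *Let $\eta=\frac12\log\mathcal U+L_\theta L_\varphi+1$ and $\lambda=84\sqrt2(L_\theta L_\varphi^3+dL_\varphi^2)\eta$. Let $\beta_t=f(L_\theta,L_\varphi)\sqrt d\log^2(\mathcal Ut/\delta)$ for a suitable polynomial $f$. With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\beta_t$ for all $t\le T+1$.*

The *standard parameters* are those of Lemma 2 with $\delta=1/T$ and $N=\lceil(1-\gamma)^{-1}\log(T/(1-\gamma))\rceil$. For average reward we take $\gamma=1-\sqrt{d/(DT)}$. These values are admissible in the theorems of Park et al., and they make UCMNLK valid when $T\ge8$.

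### 3.2 Regret Upper Bounds

**Theorem 3.** *Let $T\ge\max\{d,8\}$. In both settings, UCMNLK with the standard parameters satisfies*
$$
\mathcal R(T)=\tilde{\mathcal O}\left(d\sqrt{HT\min\{H,1/\nu\}}+d^2H/\nu\right).
$$
*If $\mathcal U=2$, then $\mathcal R(T)=\tilde{\mathcal O}(d\sqrt{HT}+d^2H/\nu)$.*

The next theorem marks the limits of our lower bounds. It uses Bernstein-type boxes, in the spirit of Fruit et al. (2020):
$$
\left\{p\in\mathcal D(\mathcal S_{s,a}):\ |p(s')-\hat p(s')|\le\beta_t\hat p(s')\|\bar\varphi(s')\|_{\Sigma_t^{-1}}+B_2\ \text{ for all }s'\right\}.\tag{1}
$$

**Theorem 4.** *Let $T\ge\max\{d,8\}$. The following hold in both settings.*

*(a) If the balls of UCMNLK are replaced by the boxes (1), then $\mathcal R(T)=\tilde{\mathcal O}(d\sqrt{HT}+\mathcal Ud^2H/\nu)$ with the standard parameters.*

*(b) There is a valid $\ell_1$ method with $\mathcal R(T)=\tilde{\mathcal O}(d\sqrt{HT}+d^2H/\nu)$ on all MDPs with $\mathcal U\le3$.*

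Part (a) shows that the loss proved below is due to the shape of the sets. Part (b) shows that the freedom in Definition 1 matters: with three outcomes, a displaced ball can contain a box without increasing the optimistic value. Both theorems are proved in Appendix B.

## 4 Regret Lower Bounds

Throughout this section, $d\ge2$, $H\ge200$ and $T\ge128H$. In the average-reward setting, every MDP constructed has diameter at most $D=H$.

### 4.1 The Hard MDP Instance

Let $\ell=\lfloor H/20\rfloor$. The instance has integer parameters $1\le m\le\ell$ and $M\ge2$, and a toll $\Delta\in(0,1/2]$. Its states are
$$x_1,\dots,x_m,\qquad u_1,\dots,u_M,\qquad g_1,\dots,g_\ell,\qquad b_1,\dots,b_\ell.$$
The initial state is $x_1$. Table 2 gives the dynamics in terms of the *centered reward* $r-1/2$, with the convention $g_{\ell+1}=b_{\ell+1}=x_1$. Deterministic actions can be duplicated to obtain a common action set.

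**Table 2.** The hard instance.

| State | Action | Centered reward | Reachable states |
|---|---|---|---|
| $x_1$ | rest | $0$ | $x_1$ |
| $x_j$, $j<m$ | advance | $-\Delta$ | $x_{j+1}$ |
| $x_m$ | one of several gambles | $-\Delta$ | $u_1,\dots,u_M,g_1,b_1$ |
| $u_j$ | continue | $0$ | $x_1$ |
| $g_j$ | continue | $+1/2$ | $g_{j+1}$ |
| $b_j$ | continue | $-1/2$ | $b_{j+1}$ |

Deterministic transitions have zero features. In every gamble, $g_1$ and $b_1$ have the same feature, so they are equally likely under every $\theta$. A gamble therefore earns nothing in expectation, and resting forever is optimal.

### 4.2 Lower Bound for All Valid ℓ₁ Methods

**Theorem 5.** *Let $\nu\le1/500$. In either setting, for every valid $\ell_1$ method there is an MDP satisfying Assumptions 1–3, with $\mathcal U\le4$, $L_\theta\le2$ and $L_\varphi\le\log H$, on which*
$$
\mathcal R(T)\ge c\min\left\{T,\ d\sqrt{HT\min\{H,1/\nu\}}\right\}.
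$$
*In particular, suppose that $\nu\le1/H$ and $T\ge d^2H^2$. Then the expected regret is $\Omega(dD\sqrt T)$ for average reward and $\Omega(d(1-\gamma)^{-2}\sqrt T)$ for discounted reward.*

We outline the case $m=1$, in which $g_1$ and $b_1$ have probability about $1/\ell$. In $T$ steps, the probability of $u_1$ cannot be estimated for all gambles with error much below $d/\sqrt T$. Any ball that covers such an error also contains a distribution favoring $g_1$ over $b_1$ by that amount, wherever its center lies. The planner then values the gamble at about $\ell d/\sqrt T$, and it keeps paying a toll of that order.

### 4.3 Lower Bound for Every Tuning of UCMNLK

One might shrink the radii and give up validity. The next theorem rules this out for the multiplier $\beta_t$, and it also accounts for the second term of Theorem 3.

**Theorem 6.** *Let $\nu\le1/H$. Fix any $\eta>0$, $\lambda\ge d$, $N\ge1$ and nondecreasing sequence $\beta_t\ge0$. For average reward, also fix any $\gamma\in[0,1)$. In either setting there is an MDP satisfying Assumptions 1–3, with $L_\theta=L_\varphi=1$, on which UCMNLK with these parameters has*
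$$
\mathcal R(T)\ge c\min\left\{T,\ dH\sqrt T+d^2H/\nu\right\}.
$$

**Corollary 7.** *Let $\nu\le1/500$ and $T\ge d$. Consider the MDPs satisfying Assumptions 1–3 with $L_\theta\le2$ and $L_\varphi\le\log H$. Up to polylogarithmic factors in $T$, $H$ and $1/\nu$, the worst-case value of $\mathcal R(T)$ for UCMNLK with the standard parameters is*
$$
\min\left\{T,\ d\sqrt{HT\min\{H,1/\nu\}}+d^2H/\nu\right\}.
$$

The proofs are in Appendix C.

## 5 Conclusion

The $\kappa$-free leading terms of Park et al. are the best possible for optimism over valid $\ell_1$ balls. They exceed what other polytopes achieve by a factor of $\sqrt H$. The bounds for UCMNLK improve when transition probabilities are well above $1/H$ or when only two states are reachable, and the factor $\kappa^{-1}$ in the second term can be replaced by $\kappa^{-1/2}$.

Our lower bound on the second term is specific to the radii of UCMNLK and uses about $1/\nu$ reachable states. We have not determined the rate of UCMNLK itself when $\mathcal U=3$.

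## Appendix A. Related Work

**MNL Function Approximation.** For episodic MDPs, Li et al. (2024) and Cho et al. (2024) removed $\kappa$ from the leading term of Hwang and Oh (2023). Boudart et al. (2026) give matching variance-dependent upper and lower bounds in that setting. The closest work to ours is Park et al. (2024). We borrow their algorithm and their use of one feature coordinate to create a rare transition. Our hypercube of parameters follows their lower bound and that of Wu et al. (2022).

**The Shape of Confidence Sets.** Extended value iteration over $\ell_1$ balls is the basis of UCRL2 (Jaksch et al., 2010). Filippi et al. (2010) observed that these balls give too much probability to unlikely transitions of high value. Our instance turns that observation into a regret lower bound. Kullback–Leibler sets and Bernstein-type sets or bonuses give sharper tabular upper bounds (Talebi and Maillard, 2018; Fruit et al., 2020; Zamir et al., 2026).

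**Lower Bounds for Optimistic Algorithms.** Osband and Van Roy (2017) give examples in which standard confidence sets are too optimistic. Simchowitz and Jamieson (2019) and Dann et al. (2021) prove gap-dependent lower bounds for optimistic algorithms. We know of no earlier lower bound of order $D\sqrt T$ that holds for all valid $\ell_1$ balls.

## Appendix B. Proofs for Section 3

Let $\mathcal E$ be the event of Lemma 2, and let $\beta=\beta_{T+1}=\tilde{\mathcal O}(\sqrt d)$.

### B.1 Validity and Properties of DEVI

The facts in this subsection are due to Park et al. for their balls. We include short proofs that also cover the boxes.

Fix a pair and let $X(s')=\varphi(s')^\top(\theta^*-\hat\theta_t)$. Along the segment from $\hat\theta_t$ to $\theta^*$, the first and second derivatives of $p(s')$ are
$$
p(s')\big(X(s')-\mathbb E_pX\big)\qquad\text{and}\qquad p(s')\big[(X(s')-\mathbb E_pX)^2-\mathrm{Var}_pX\big].
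$$
On $\mathcal E$, the first is at most $\beta_t\hat p(s')\|\bar\varphi(s')\|_{\Sigma_t^{-1}}$ in absolute value at $\hat\theta_t$. The absolute values of the second sum to at most $2\max X^2\le B_2$. By Taylor's formula with integral remainder, both the balls and the boxes contain $p^*$ on $\mathcal E$.

Next, let $\mathcal P$ be any product of compact sets that contains $p^*$. The DEVI update is monotone and is a $\gamma$-contraction. Hence
$$V^*\le V^{(N)}\le V^{(N-1)}\le(1-\gamma)^{-1}\qquad\text{and}\qquad\|V^{(N-1)}-V^{(N)}\|_\infty\le\gamma^{N-1}.$$
Write $V=V^{(N)}$. For every pair,
$$V(s)\ge\gamma\,p^*(\cdot\mid s,a)^\top V\ge p^*(\cdot\mid s,a)^\top V-1.$$
Following a fastest policy from $s$ to $s'$ gives $V(s)\ge V(s')-D$ in the average-reward setting. Thus $\mathrm{sp}(V)\le H$ in both settings.

### B.2 Regret and Total Variance

Let $V_k$ be the value function of episode $k$. For a step $t$ of that episode, define $p_t^*=p^*(\cdot\mid s_t,a_t)$, $I_t=\mathbf 1\{p^*\in\mathcal P_{t_k}\}$ and
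$$
w_t=I_t\max_{p\in\mathcal P_{t_k,s_t,a_t}}(p-p_t^*)^\top V_k\in[0,H],\qquad\sigma_t^2=I_t\,\mathrm{Var}_{p_t^*}(V_k).
$$
When $I_t=1$, Section B.1 and the choice of $N$ give
$$
V^*\le V_k,\qquad\mathrm{sp}(V_k)\le H,\qquad V_k(s_t)\le r_t+\gamma\,p_t^{*\top}V_k+w_t+1/T.\tag{2}
$$
Since $\lambda\ge L_\varphi^2$, we have $\det\Sigma_{T+1}\le\lambda^d(1+T)^d$. There are therefore at most $K=1+d\log_2(1+T)$ episodes. Put $W=\mathbb E\sum_{t\le T}w_t$.

**Lemma 8.** *We have $\mathcal R(T)\le W+\tilde{\mathcal O}(dH+\sqrt{dHT})$ and $\mathbb E\sum_{t\le T}\sigma_t^2\le4HT+2HW+KH^2$.*

*Proof.* When $I_t=1$, (2) implies
$$
(1-\gamma)V^*(s_t)-r_t\le\gamma\big(p_t^{*\top}V_k-V_k(s_t)\big)+w_t+1/T.
$$
In expectation we may replace $p_t^{*\top}V_k$ by $V_k(s_{t+1})$. These differences telescope to at most $H$ per episode. Steps with $I_t=0$ contribute at most $T\,\mathbb P(\mathcal E^c)\le1$. Hence
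$$
\mathbb E\sum_{t\le T}\big((1-\gamma)V^*(s_t)-r_t\big)\le W+KH+2.
$$
For average reward, $J^*\le(1-\gamma)V^*(s)+(1-\gamma)D$ for all $s$. This is Lemma 2 of Wei et al. (2020), combined with the bound $D$ on the span of the optimal bias. It adds $T(1-\gamma)D=\sqrt{dDT}$. For discounted reward, $\sum_{t\le T}\sum_{j\ge0}\gamma^jr_{t+j}\ge H\sum_{t\le T}r_t-H^2$, which adds $H$ to $\mathcal R(T)$. This proves the first claim.

For the second, let $F=V_k-\min V_k$. When $I_t=1$, we have $0\le F\le H$, and (2) gives $F(s_t)-p_t^{*\top}F\le2+w_t$. Therefore
$$
\sigma_t^2=p_t^{*\top}F^2-(p_t^{*\top}F)^2\le p_t^{*\top}F^2-F(s_t)^2+2H(2+w_t).
$$
Take expectations and telescope within each episode as before. ∎

### B.3 Proof of Theorem 3

Let $\zeta_t^2=\mathrm{tr}\big(\Sigma_t^{-1}(\Sigma_{t+1}-\Sigma_t)\big)\le1$. Then $\det\Sigma_{t+1}\ge(1+\zeta_t^2)\det\Sigma_t$. As in Abbasi-Yadkori et al. (2011), it follows that
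$$
\sum_{t\le T}\zeta_t^2\le2d\log(1+T).\tag{3}
$$

Fix a step $t$ of episode $k$, and work on $\mathcal E$. Let $\hat p,\bar\varphi,B_1,B_2$ be those of the pair $(s_t,a_t)$ at time $t_k$. Put
$$
y=\max_{s'}\|\varphi(s')\|_{\Sigma_{t_k}^{-1}},\qquad z^2=\sum_{s'}\hat p(s')\|\bar\varphi(s')\|^2_{\Sigma_{t_k}^{-1}}.
$$
The determinant rule gives $\Sigma_{t_k}^{-1}\preceq2\Sigma_t^{-1}$.

The number $\zeta_t^2$ is the mean squared $\Sigma_t^{-1}$-norm of the centered features under $\hat\theta_{t+1}$, and each outcome has weight at least $\nu$. By Assumption 3, each feature is a difference of two centered features. Hence
$$
y^2\le4\zeta_t^2/\nu,\qquad B_2\le12\beta^2\zeta_t^2/\nu.
$$
If $\beta y>1$, then $w_t\le H\le4H\beta^2\zeta_t^2/\nu$.

Now suppose $\beta y\le1$. Since $\Sigma_{t_k}\preceq\Sigma_{t+1}$, both $\hat\theta_{t_k}$ and $\hat\theta_{t+1}$ are within $\beta$ of $\theta^*$ in the $\Sigma_{t_k}$-norm. Their logits are within $1$ of the true logits, so their probabilities are within a factor $e^2$ of $p_t^*$. The mean minimizes the mean squared distance, and so
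$$
z^2\le2e^4\zeta_t^2,\qquad B_1\le\beta z.\tag{4}
$$

Let $o$ be the span of $V_k$ over $\mathcal S_{s_t,a_t}$. Two points of the ball are at $\ell_1$ distance at most $2(B_1+B_2)$, so $w_t\le(B_1+B_2)\,o$. We have $o\le H$. We also have $\sigma_t^2\ge\nu o^2/2$, because both extreme states have probability at least $\nu$. If there are exactly two reachable states, then
$$
B_1\,o\le2\beta z\sqrt{\hat p_1\hat p_2}\;o\le2e^2\beta z\sigma_t.
$$

In all cases we have shown that, on $\mathcal E$,
$$
w_t\le C\beta\zeta_t\min\{H,\sigma_t/\sqrt{\nu'}\}+CH\beta^2\zeta_t^2/\nu,\tag{5}
$$
with $\nu'=\nu$ in general and $\nu'=1$ if $\mathcal U=2$.

The event $\mathcal E^c$ contributes at most $H$ to $W$. By (3) and the Cauchy–Schwarz inequality, the first entry of the minimum gives $W=\tilde{\mathcal O}(dH\sqrt T+d^2H/\nu)$. The second entry, with Jensen's inequality and Lemma 8, gives
$$
W=\tilde{\mathcal O}\left(d\sqrt{(HT+HW+dH^2)/\nu'}+d^2H/\nu\right).
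$$
Solving for $W$ yields $W=\tilde{\mathcal O}(d\sqrt{HT/\nu'}+d^2H/\nu)$. The first claim of Lemma 8 completes the proof. ∎

### B.4 Proof of Theorem 4

**(a)** Only the bound on $w_t$ for $\beta y\le1$ changes. For $p$ in the box,
$$
(p-p_t^*)^\top V_k\le2\beta\sum_{s'}\hat p(s')\|\bar\varphi(s')\|_{\Sigma_{t_k}^{-1}}\big|V_k(s')-p_t^{*\top}V_k\big|+2\mathcal UHB_2\le2e\beta z\sigma_t+2\mathcal UHB_2.
$$
The last step uses the Cauchy–Schwarz inequality and $\hat p\le e^2p_t^*$. So (5) holds with $\nu'=1$ and an extra factor $\mathcal U$ in its last term. The rest of the proof is unchanged.

**(b)** Use the estimator, episodes and standard parameters of UCMNLK. At the start of episode $k$, form an auxiliary product set $\mathcal P'$. For a pair with $\rho:=2(B_1+B_2)\le\nu$, take the box (1). For every other pair, take the ball of UCMNLK. Let $(Q_k,V_k)$ be the fixed point of the DEVI update over $\mathcal P'$.

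We replace each box by a ball that contains it and has the same maximum of $p^\top V_k$. With at most two outcomes, the box is already a ball.

With three outcomes, order them so that $V_k(1)\le V_k(2)\le V_k(3)$. Let $\underline p$ be the minimum of $p_1$ over the box, and let $\overline p$ be the maximum of $p_3$. The point
$$p^+=(\underline p,\ 1-\underline p-\overline p,\ \overline p)$$
belongs to the box, since its middle coordinate lies between those of points attaining $\overline p$ and $\underline p$. Take the ball of radius $2\rho$ around
$$q=(\underline p+\rho,\ 1-\underline p-\overline p,\ \overline p-\rho).$$
This center is a distribution, because $\overline p\ge\hat p_3\ge\nu\ge\rho$.

Each point of the box has $p_1=\underline p+\alpha$ and $p_3=\overline p-\alpha'$ for some $\alpha,\alpha'\in[0,\rho]$. Thus
$$\|p-q\|_1=2\rho-\alpha-\alpha'+|\alpha-\alpha'|\le2\rho,$$
and the ball contains the box. Every point of the ball has $p_1\ge\underline p$ and $p_3\le\overline p$. So $p^+$ maximizes $p^\top V_k$ over both sets.

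The resulting $\ell_1$ method is valid. Its DEVI update also has the fixed point $Q_k$, so its output satisfies $0\le Q^{(N)}-Q_k\le\gamma^N/(1-\gamma)\le1/T$. The bounds of Section B.1 pass to the fixed point as $N\to\infty$. Hence (2) and Lemma 8 hold, with $I_t$ and $w_t$ defined through $\mathcal P'$.

It remains to check (5) with $\nu'=1$ when $\beta y\le1$. For boxes, this is part (a). For any other pair, either $B_1\le B_2$ or $4B_1>\nu$. Therefore
$$w_t\le H(B_1+B_2)\le2HB_2+8HB_1^2/\nu\le CH\beta^2\zeta_t^2/\nu$$
by (4). ∎

## Appendix C. Lower Bound Proofs

### C.1 Short Planning Horizons

We first dispose of the case where $N<2\ell$ or $\gamma^{2\ell}<1/2$. Consider a deterministic MDP with zero features. Its initial state has a rest action with reward $1/2$. It also lies on a cycle of length $8\ell$, whose first $2\ell$ steps have reward $0$ and whose other steps have reward $1$.

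The $N$-step centered value of resting is nonnegative. That of entering the cycle is at most
$$
\tfrac12\Big(\sum_{2\ell\le j<N}\gamma^j-\sum_{j<\min\{N,2\ell\}}\gamma^j\Big)<0.
$$
So the method rests forever.

For average reward, $J^*=3/4$ and $\mathcal R(T)=T/4$. For discounted reward, $\gamma^{8\ell}\ge1-8\ell/H\ge0.6$. One turn of the cycle then has centered discounted reward at least $0.8\ell$, so $\mathcal R(T)\ge cT$. Theorems 5 and 6 hold in this case, and from now on we assume
$$
N\ge2\ell,\qquad\gamma^{2\ell}\ge1/2.\tag{6}
$$

### C.2 Basic Properties of the Hard Instance

Consider a gamble whose ball has center $q$ and radius $\rho$. Form $p^+$ by moving mass $\min\{\rho/2,1-q(g_1)\}$ to $g_1$, taking it from $b_1$ first. Then
$$
p^+(g_1)=\min\{1,q(g_1)+\rho/2\},\qquad p^+(b_1)=\max\{0,q(b_1)-\rho/2\}.
$$
This point simultaneously maximizes $p(g_1)$ and minimizes $p(b_1)$ over the ball. We call $\tau=p^+(g_1)-p^+(b_1)$ the *tilt* of the gamble.

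**Lemma 9.** *If the ball contains a distribution $p$ with $p(g_1)=p(b_1)$, then*
$$\tau\ge\min\big\{p(g_1),\ |q(u_1)-p(u_1)|\big\}.$$

*Proof.* If $q(b_1)\le\rho/2$, then $\tau=p^+(g_1)\ge p(g_1)$. Otherwise $q(g_1)+\rho/2<1$, and
$$
\tau=\rho+q(g_1)-q(b_1)\ge\|q-p\|_1-|q(g_1)-p(g_1)|-|q(b_1)-p(b_1)|\ge|q(u_1)-p(u_1)|.\qquad∎
$$

**Lemma 10.** *Suppose that every gamble has nonnegative tilt and that some gamble has tilt greater than $4m\Delta/\ell$. Then resting is not greedy at $x_1$.*

*Proof.* Subtracting a constant from each iterate, we may run DEVI with centered rewards from $Q^{(0)}=0$. Write $v_n=V^{(n)}(x_1)$, with $v_n=0$ for $n\le0$. Let $h_n=\sum_{0\le j<\min\{n,\ell\}}\gamma^j$. Then
$$
V^{(n)}(g_1)=\tfrac12h_n+\gamma^\ell v_{n-\ell},\qquad V^{(n)}(b_1)=-\tfrac12h_n+\gamma^\ell v_{n-\ell},\qquad V^{(n)}(u_j)=\gamma v_{n-1}.
$$

Centered rewards are at most $1/2$. Hence $v_n\le v_{n-1}+\gamma^{n-1}/2$ and $(1-\gamma)v_{n-1}\le(1-\gamma^{n-1})/2$. Since resting is available, we obtain
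$$
\gamma v_{n-1}\le v_n\le\gamma v_{n-1}+\tfrac12\qquad(n\ge1).
$$
Iterating these inequalities gives $V^{(n)}(b_1)\le V^{(n)}(u_j)\le V^{(n)}(g_1)$. So in every round, the inner maximum for gamble $a$ is attained at its point $p_a^+$.

Let $\tau_a$ be its tilt, and let $\alpha_a=p_a^+(g_1)+p_a^+(b_1)$. We have $v_n=0$ for $n\le m$. For $n\ge m$,
$$
v_n=\max\Big\{\gamma v_{n-1},\ -\Delta h_m+\gamma^m\max_a\big[\tfrac12\tau_ah_{n-m}+\alpha_a\gamma^\ell v_{n-m-\ell}+(1-\alpha_a)\gamma v_{n-m-1}\big]\Big\}.
$$
Since all $\tau_a\ge0$, induction shows that $v_n$ is nonnegative and nondecreasing. By (6) and $m\le\ell$,
$$
v_N\ge v_{m+\ell}\ge-m\Delta+\tfrac12\gamma^mh_\ell\max_a\tau_a\ge-m\Delta+\tfrac\ell4\max_a\tau_a>0.
$$
The value of resting is $\gamma v_{N-1}\le\gamma v_N<v_N$. ∎

**Lemma 11.** *Suppose that every gamble has $p^*(g_1)\le m/\ell$. Suppose also that, with probability at least $1/8$, the algorithm never rests in the first $T$ steps. Then $\mathcal R(T)\ge\Delta T/64$ in both settings.*

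*Proof.* Let $\omega_t$ be the probability that step $t$ pays the toll, and let $Z=\sum_{t\le T}\omega_t$. The expected number of gambles in the first $T$ steps is at most $Z/m$. The expected number of steps at the states $u_j$ is then at most $Z$. At the states $g_j$ and $b_j$ it is at most $(Z/m)(2m/\ell)\ell=2Z$. Counting the steps that are not rests gives $4Z\ge T/8$, so $Z\ge T/32$.

At every time, $g_j$ and $b_j$ are equally likely. The expected centered reward at step $t$ is therefore $-\Delta\omega_t$. For average reward, $J^*\ge1/2$ gives $\mathcal R(T)\ge\Delta Z$.

For discounted reward, bound $V^*$ from below by the value of a policy that rests at $x_1$. Its centered value is zero at $x_1$ and at each $u_j$. It takes opposite values at $g_j$ and $b_j$, and it is at least $-m\Delta$ at $x_2,\dots,x_m$. Hence $\mathbb E V^*(s_t)-H/2\ge-m\Delta\omega_t$. Expected centered rewards after time $T$ are nonpositive, so
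$$
H\,\mathcal R(T)\ge\Delta\sum_{t\le T}\omega_t\big(H(1-\gamma^t)-m\big)\ge\Delta\big((H-m)Z-H^2\big)\ge\Delta HT/64.
$$
The last step uses $m\le H/20$ and $T\ge128H$. ∎

### C.3 Proof of Theorem 5

**The instance.** Take $M=2$, $k=d-1$ and
$$
m=\lceil81\nu\ell\rceil,\quad\mu=\frac m\ell,\quad\Lambda=\log\frac1\mu,\quad\epsilon=\min\Big\{\mu,\ \frac k4\sqrt{\frac mT}\Big\},\quad\Delta=\frac{\epsilon}{80\mu}.
$$
Then $\max\{81\nu,1/\ell\}\le\mu\le81\nu+1/\ell\le1/3$, and so $1\le\Lambda\le\log H$.

The gambles are indexed by $a\in\{-1,1\}^k$, with features
$$
\varphi(x_m,a,u_1)=(a/\sqrt k,\,0),\qquad\varphi(x_m,a,u_2)=0,\qquad\varphi(x_m,a,g_1)=\varphi(x_m,a,b_1)=(0,\,-\Lambda).
$$
Let $L_\varphi=\Lambda$ and $L_\theta=1+1/\Lambda$. For $\theta\in\Theta$, any two logits differ by at most $L_\theta(1+\Lambda)\le\Lambda+3$. Every outcome thus has probability at least $\mu/(4e^3)\ge\nu$, and Assumptions 1–3 hold.

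For $\xi\in\{-1,1\}^k$, let $\theta_\xi=(\epsilon\xi/\sqrt k,\,1)$. This lies in $\Theta$ because $\epsilon\le\mu\le1/\Lambda$. Under $\theta_\xi$, gamble $a$ gives the states $(u_1,u_2,g_1,b_1)$ probabilities proportional to
$$(e^{z_a},1,\mu,\mu),\qquad z_a=\epsilon\,a^\top\xi/k\in[-1/3,1/3].$$
Every outcome has probability at least $\mu/4$, and $p^*(g_1)\le\mu$.

**The diameter.** The state $x_1$ is reached from any state within $2\ell$ steps. From there, repeat an excursion through a fixed gamble. An excursion has expected length at most $m+1+2\mu\ell\le4m$, and it visits any given state with probability at least $\mu/4$. By Wald's identity, the diameter is at most $2\ell+16m/\mu=18\ell\le H$.

**Resting reveals the parameter.** Define an estimator $\hat\xi$ as follows. At the first time $t\le T$ when the method rests, let $\hat\xi$ be a gamble $a$ that maximizes $q_{t,x_m,a}(u_1)$. If there is no such time, let $\hat\xi$ be a fixed vector in $\{-1,1\}^k$.

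Suppose that the method first rests at time $t$ and that $p^*\in\mathcal P_t$. By Lemma 9, all tilts are nonnegative. By Lemma 10, they are all at most $4\mu\Delta=\epsilon/20$. Since $p^*(g_1)\ge\mu/4>\epsilon/20$, Lemma 9 now gives
$$
|q_{t,x_m,a}(u_1)-\psi(z_a)|\le\epsilon/20\quad\text{for all }a,\qquad\text{where }\psi(z)=\frac{e^z}{e^z+1+2\mu}.
$$
Comparing $\hat\xi$ with $a=\xi$ yields $\psi(z_{\hat\xi})\ge\psi(\epsilon)-\epsilon/10$. On $[-1/3,1/3]$ we have $\psi\in[0.3,0.6]$, so $\psi'=\psi(1-\psi)\ge1/5$. Hence $z_{\hat\xi}\ge\epsilon/2$, that is,
$$
\hat\xi^\top\xi\ge k/2.\tag{7}
$$

**The parameter cannot be revealed.** We use Assouad's argument (see Tsybakov, 2009). Flipping one coordinate of $\xi$ changes one logit of each gamble by $2\epsilon/k$. The log-partition function has second derivative at most $1/4$ in that logit. Each gamble therefore contributes at most $\epsilon^2/(2k^2)$ to the Kullback–Leibler divergence.

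At most $T/m$ gambles occur in $T$ steps. Consider the laws of the history and internal randomness under the two parameters. By the chain rule and Pinsker's inequality, their total variation distance is at most
$$\frac{\epsilon}{2k}\sqrt{\frac Tm}\le\frac18.$$
For uniformly random $\xi$, this gives $\mathbb E[\hat\xi_j\xi_j]\le1/8$ for each $j$. Markov's inequality, applied to $1+\hat\xi^\top\xi/k\ge0$, shows that (7) has probability at most $(9/8)/(3/2)=3/4$.

**Conclusion.** Validity fails with probability at most $1/8$. Averaged over $\xi$, the method therefore rests by time $T$ with probability at most $7/8$. For some $\xi$, Lemma 11 applies and gives
$$
\mathcal R(T)\ge\frac{\Delta T}{64}=\frac1{5120}\min\Big\{T,\ \frac k4\sqrt{\frac{\ell T}\mu}\Big\}.
$$
Finally, $k\ge d/2$, $\ell\ge H/40$ and $1/\mu\ge c\min\{H,1/\nu\}$. ∎

### C.4 Proof of Theorem 6

**Case 1: $\beta_1<\sqrt\lambda/10$.** Take three states $x,u_1,u_2$, starting at $x$. At $x$ there is a rest action with centered reward $0$ and a gamble with centered reward $-0.1$. The gamble leads to $u_1$ or $u_2$, with features $e_1$ and $0$. These states have centered rewards $+1/2$ and $-1/2$, and both return to $x$. Let $\theta^*=e_1$. Assumptions 1–3 hold, and the diameter is less than $10$.

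The initial ball has center $(1/2,1/2)$ and radius $\beta_1/(2\sqrt\lambda)+3\beta_1^2/\lambda<0.08$. Under any distribution in it, the step after the gamble has expected centered reward at most $0.04$. So DEVI strictly prefers to rest. Resting leaves $\Sigma_t$ unchanged, and the first episode never ends.

The true expected centered reward after the gamble is $\frac12\tanh\frac12>0.23$. Hence $\mathcal R(T)\ge0.06\,T$ in both settings.

**Case 2: $\beta_1\ge\sqrt\lambda/10$.** Use the instance of Section 4.1 with
$$m=1,\qquad\mathcal U=\lfloor1/(3\nu)\rfloor,\qquad M=\mathcal U-2,\qquad\theta^*=0.$$
Fix $j\in\{1,\lfloor\mathcal U/2\rfloor\}$. There are $d$ gambles. In gamble $i$, the states $u_1,\dots,u_j$ have feature $e_i$, and all other outcomes have feature $0$. Over $\Theta$, the outcome probabilities lie in $[1/(e\,\mathcal U),\,e/\mathcal U]$, so Assumptions 1–3 hold. Moreover, $p^*(g_1)=1/\mathcal U\le1/\ell$.

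To control the diameter, add one action at $x_1$ for each state $u\in\{u_1,\dots,u_M\}$. It has centered reward $-1/2$, reachable set $\{u,g_1,b_1\}$ and zero features. The diameter is then at most $\ell+3(\ell+1)\le H$.

UCMNLK gives the added actions radius zero. In the notation of Lemma 10, their value in round $n$ is
$$-\tfrac12+\tfrac\gamma3\big(\gamma v_{n-2}+2\gamma^\ell v_{n-1-\ell}\big)\le-\tfrac12+\gamma v_{n-1}.$$
They are strictly worse than resting in every round. They are thus never played, and Lemmas 10 and 11 still apply.

The matrix $\Sigma_t$ is diagonal. At any time $t\le T$, some gamble $i$ has been played at most $T/d$ times. Each play adds at most $ej/\mathcal U$ to $(\Sigma_t)_{ii}$. Since $\beta_t^2\ge\lambda/100$ and $\lambda\ge d$,
$$
\frac{\beta_t^2}{(\Sigma_t)_{ii}}\ge\frac{\lambda/100}{\lambda+ejT/(\mathcal Ud)}\ge c\min\Big\{1,\ \frac{\mathcal Ud^2}{jT}\Big\}.
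$$
Let $\pi$ be the estimated probability of $\{u_1,\dots,u_j\}$ under this gamble. Then
$$B_1=\frac{2\pi(1-\pi)\beta_t}{\sqrt{(\Sigma_t)_{ii}}},\qquad B_2=\frac{3\beta_t^2}{(\Sigma_t)_{ii}}.$$
If $j=\lfloor\mathcal U/2\rfloor$, then $\pi\in[1/4,3/4]$. The radius of gamble $i$ is therefore at least
$$
\rho_0=\begin{cases}c\min\{1,\ d/\sqrt T\}&\text{if }j=\lfloor\mathcal U/2\rfloor,\\ c\min\{1,\ d^2/(\nu T)\}&\text{if }j=1,\end{cases}
$$
where we take $c\le1$.

Every gamble's center has $q(g_1)=q(b_1)\le1/2$. So all tilts are nonnegative, and gamble $i$ has tilt at least $\rho_0/2$. Set $\Delta=\min\{1/2,\rho_0\ell/10\}$. By Lemma 10, UCMNLK never rests in the first $T$ steps.

Lemma 11 now gives $\mathcal R(T)\ge c\min\{T,dH\sqrt T\}$ for $j=\lfloor\mathcal U/2\rfloor$, and $\mathcal R(T)\ge c\min\{T,d^2H/\nu\}$ for $j=1$. The larger of the two proves the theorem. ∎

### C.5 Proof of Corollary 7

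The upper bound follows from Theorem 3, since $\mathcal R(T)\le T$ and $\mathcal U\le1/\nu$. Theorem 5 gives the first term of the lower bound.

If $\nu\ge1/H$, this suffices, because $\min\{T,d^2H/\nu\}\le d\sqrt{HT/\nu}$.

If $\nu<1/H$, we use Section C.1 and Case 2 of Section C.4. Both remain correct when $\eta$, $\lambda$ and $\beta_t$ depend on the MDP. The standard parameters fall under Case 2: they have $\lambda\ge d$, and Lemma 2 at $t=1$ forces $\beta_1\ge\sqrt\lambda\,L_\theta$. This gives the second term. ∎
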